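\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\scrS}{\mathcal{S}}
\newcommand{\scrM}{\mathcal{M}}
\newcommand{\scrN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\NC}{N}
\DeclareMathOperator{\range}{Range}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
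\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Almost sure convergence of multiscale stochastic subgradient flows under persistent transversal noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stochastic differential inclusion that minimizes a convex function over the zero set $C$ of a penalty with increasing weight $\beta(t)$. Luke, Schnebel, Staudigl, Peypouquet and Qu proved that its trajectories converge almost surely under the Attouch--Czarnecki condition if the volatility is square integrable in time. We show that, for the usual penalties, square integrability is needed only for the component of the noise parallel to $C$. The transversal component may persist, or grow without bound. For penalties with quadratic growth, $\beta(t)\sim t^{a}$ with $a>1$, and transversal noise of size $t^{b}$, convergence is guaranteed if and only if $b<a/2-1$. The earlier theorem requires $b<-1/2$. For bounded transversal noise and a least squares penalty, the critical schedule is $t^{2}\log^{3}t$ for lower semi-continuous objectives, $t^{2}\log^{2}t$ for real-valued objectives, and $\log t$ when the solution is unique. For smooth objectives the Attouch--Czarnecki condition alone suffices. The proof uses an energy that is flattened inside a shrinking layer around the affine hull of $C$.
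\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper deals with the long-run behaviour of noisy penalty dynamics for the convex program
\begin{equation}\label{eq:Opt}\tag{Opt}
\Phi_{*}=\min\{\Phi(x)\mid x\in C\}.
\end{equation}
The constraint is enforced by a penalty function $\Psi$ and a penalty parameter $\beta$. The following hypothesis is in force throughout.

\begin{assumption}\label{ass:data}
\begin{itemize}
\item $\Phi:\R^{d}\to(-\infty,\infty]$ is convex and lower semi-continuous, and $\Int(\dom\Phi)\neq\emptyset$.
\item $\Psi:\R^{d}\to[0,\infty)$ is convex with an $L_{\Psi}$-Lipschitz gradient, and $C=\Psi^{-1}(0)$.
\item The solution set $\scrS=\{x\mid 0\in\partial\Phi(x)+\NC_{C}(x)\}$ is nonempty.
\item $\beta:[0,\infty)\to(0,\infty)$ is continuous and non-decreasing, and $\beta(t)\to\infty$.
\end{itemize}
\end{assumption}

Attouch and Czarnecki \cite{AC} studied the subgradient flow of $\Phi+\beta(t)\Psi$ under the condition
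\begin{equation}\label{eq:AC}\tag{AC}
\int_{0}^{\infty}\beta(t)\Big[\Psi^{*}\Big(\frac{p}{\beta(t)}\Big)-\mathsf{s}_{C}\Big(\frac{p}{\beta(t)}\Big)\Big]\dif t<\infty\qquad\text{for all }p\in\range(\NC_{C}),
\end{equation}
where $\mathsf{s}_{C}$ is the support function of $C$. Luke, Schnebel, Staudigl, Peypouquet and Qu \cite{LSSPQ} introduced the stochastic counterpart
\begin{equation}\label{eq:SDI}\tag{SDI}
\dif X(t)+\partial\Phi(X(t))\dif t+\beta(t)\nabla\Psi(X(t))\dif t\ni\sigma(t,X(t))\dif W(t).
\end{equation}
Their main convergence result \cite[Theorem 4.4]{LSSPQ} says that $X(t)$ tends almost surely to an $\scrS$-valued random variable if \eqref{eq:AC} holds and
\begin{equation}\label{eq:ASV}\tag{ASV}
\int_{0}^{\infty}\sup_{x}\norm{\sigma(t,x)}_{\rm F}^{2}\dif t<\infty .
\end{equation}

Condition \eqref{eq:ASV} does not involve $\beta$, although a strong penalty should suppress the noise in directions that leave $C$. Such noise arises from inexact constraints. If $\Psi(x)=\frac12\norm{Ax-q}^{2}$ and $q$ is observed with errors, then the error in $\nabla\Psi$ lies in $\range(A^{\top})$, which is orthogonal to $C$. Transversal noise of intensity $s(t)$ makes the process vibrate around $C$ with an amplitude of about $s(t)/\sqrt{\beta(t)}$. The difficulty is that $\partial\Phi$ converts this vibration into a force along $\scrS$, where no restoring force opposes it. We determine when the force is harmless. Our main results are as follows.

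\begin{itemize}
\item We prove almost sure convergence with \eqref{eq:ASV} imposed only on the component of $\sigma$ parallel to $C$ (Theorem \ref{th:main}). The theorem contains \cite[Theorem 4.4]{LSSPQ}. It admits transversal noise for every penalty with an affine zero set, for squared distance functions, and for the standard penalty of a system of linear equations and inequalities with a Slater point. The objective may take the value $+\infty$.
\item If $\Psi$ has quadratic growth, $\beta(t)\sim t^{a}$ with $a>1$, and $s(t)\sim t^{b}$, then convergence is guaranteed if and only if $b<a/2-1$ (Corollary \ref{cor:power}). For every $a>1$ this enlarges the range $b<-1/2$ given by \eqref{eq:ASV}. For $a>2$ it includes unbounded noise.
\item We locate the thresholds on the logarithmic scale (Theorem \ref{th:sharp} and Proposition \ref{prop:hyp}(i)). For bounded transversal noise, a least squares or squared distance penalty, and $C\cap\Int(\dom\Phi)\ne\emptyset$, they are:
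\begin{center}
\begin{tabular}{lll}
\hline
Class of problems & Convergence if & Counterexample if\\
\hline
all $\Phi$ & $\beta\sim t^{2}\log^{\gamma}t$, $\gamma>3$ & $0\le\gamma<3$\\
$\Phi$ real-valued & $\int_0^\infty\beta^{-1/2}<\infty$, e.g.\ $\gamma>2$ & $0\le\gamma<2$\\
$\nabla\Phi$ locally Lipschitz & \eqref{eq:AC} & \\
$\scrS$ a singleton & $\beta(t)/\log t\to\infty$ & $\beta(t)/\log t\not\to\infty$\\
\hline
\end{tabular}
\end{center}
\item We show that square integrability cannot be relaxed for additive noise parallel to $C$, and that our structural hypothesis on $\Psi$ cannot be dropped (Proposition \ref{prop:hyp}).
\end{itemize}

\subsection{Related literature}

The deterministic theory is developed in \cite{AC,ACC}; see \cite{BCCH} for recent work on rates. Without a penalty, almost sure convergence of stochastic gradient and subgradient flows under square integrable volatility is proved in \cite{MFA,GPS}. After \cite{LSSPQ}, the closest work is that of Garrido, P\'erez-Aros and Staudigl \cite{GPS}. They treat operators whose domain has empty interior, and their notion of solution contains a martingale that cancels the noise orthogonal to the domain. Formally, this is the case $\beta=\infty$. Our results say how fast a finite $\beta$ must grow to have the same effect on convergence.

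For autonomous systems, noise of size $o(1/\sqrt{\log t})$ is known to be compatible with approach to the solution set \cite{CW,Ben,MS}. Our Assumption \ref{ass:TN} is a version of this condition in which the noise is measured against the penalty. Diffusions forced onto a manifold by a large drift were analysed by Katzenberger \cite{Kat}, and his theory was applied to stochastic gradient descent in \cite{LWA}. These are limit theorems in law on bounded time intervals, for smooth data. The noise-induced drift found there is the mechanism behind Proposition \ref{prop:hyp}(iii). We are not aware of an earlier almost sure convergence theorem for \eqref{eq:SDI} with non-vanishing noise.

Like \cite{LSSPQ}, we combine the Robbins--Siegmund lemma \cite{RS} with Opial's argument. Correcting a Lyapunov function in a fast variable is the idea of the perturbed test function method \cite{Kus}, and comparison with a moving anchor of finite length is used in \cite{BC}. Convex problems with oscillating solution paths were built by other means in \cite{BP}. The new ingredients are the corrector of Section \ref{sec:energy}, which is compatible with a non-smooth and extended-valued objective, and the matching counterexamples.

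\paragraph{Organization of the paper}
Section \ref{sec:prelims} collects preliminaries. Section \ref{sec:general} describes the noise model and derives the energy inequality. The main theorem is proved in Section \ref{sec:main}, and its sharpness in Section \ref{sec:sharp}. Section \ref{sec:conclusion} lists open questions. Three elementary lemmas are proved in Appendix \ref{app:proofs}.

\section{Notation and preliminaries}
\label{sec:prelims}

\paragraph{Elements of variational analysis}
We place the origin at a point of $C$ and write $r_{+}=\max\{r,0\}$. Take $z\in\scrS$ and $p\in\NC_{C}(z)$ with $-p\in\partial\Phi(z)$. Every solution $z'$ of \eqref{eq:Opt} satisfies $\inner{p,z'-z}=0$. Hence $\scrS$ is the set of all solutions of \eqref{eq:Opt}, and the same multiplier $p$ serves for each of them. Set
\[
f=\Phi-\Phi_{*},\qquad H_{t}=f+\tfrac14\beta(t)\Psi,\qquad
\chi(t)=\sup_{x}\big\{\inner{p,x-z}-\tfrac14\beta(t)\Psi(x)\big\}\ge0 .
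\]
Then
\begin{equation}\label{eq:mult}
f(x)\ge-\inner{p,x-z}\quad\text{and}\quad H_{t}(x)\ge-\chi(t)\qquad\text{for all }x\in\R^{d}.
\end{equation}
Since $\chi=\frac{\beta}{4}[\Psi^{*}(4p/\beta)-\mathsf{s}_{C}(4p/\beta)]$, condition \eqref{eq:AC} makes $\chi$ integrable.

We always have $\Psi\le\frac{L_{\Psi}}2\dist(\cdot,C)^{2}$. So \eqref{eq:AC} implies $\int_{0}^{\infty}1/\beta<\infty$, and in particular $\beta(t)/t\to\infty$, except when $C=\R^{d}$ and $\beta$ plays no role. We say that $\Psi$ has \emph{quadratic growth} if $\Psi\ge\mu\dist(\cdot,C)^{2}$ for some $\mu>0$. In that case $\int_{0}^{\infty}1/\beta<\infty$ implies \eqref{eq:AC}.

\begin{lemma}\label{lem:limit}
If $t_{n}\to\infty$, $x_{n}\to\bar x$ and $\limsup_{n}H_{t_{n}}(x_{n})\le0$, then $\bar x\in\scrS$.
\end{lemma}
\begin{proof}
The function $f$ is bounded below on bounded sets and $\beta(t_{n})\to\infty$, so $\Psi(\bar x)=0$. Since $f\le H_{t_{n}}$, lower semi-continuity gives $f(\bar x)\le0$.
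\end{proof}

\paragraph{Elements of probability theory}
We work on a filtered probability space that satisfies the usual conditions and carries an $m$-dimensional Brownian motion $W$. An inequality between differentials means that the integrated inequality holds almost surely on all compact time intervals. We use the following form of the Robbins--Siegmund lemma.

\begin{lemma}\label{lem:RS}
Let $Z\ge0$ be a continuous adapted process on $[T,\infty)$ such that
\[
\dif Z\le[\kappa(t)(1+Z)-\Delta(t)]\dif t+\dif\scrM,
\]
where $\kappa\ge0$ is deterministic and integrable, $\Delta\ge0$ is progressively measurable, and $\scrM$ is a continuous local martingale. Then, almost surely, $Z(t)$ has a finite limit and $\int_{T}^{\infty}\Delta<\infty$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\section{Subgradient evolution equations with transversal noise}
\label{sec:general}

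\subsection{Strong solutions and the noise model}

We adopt the solution concept of \cite{LSSPQ}.

\begin{definition}\label{def:sol}
A \emph{strong solution} of \eqref{eq:SDI} is a pair $(X,K)$ of continuous adapted $\R^{d}$-valued processes such that, almost surely:
\begin{enumerate}
\item[(S1)] $X$ takes values in the closure of $\dom\Phi$, $K$ has locally bounded variation, and $K(0)=0$;
\item[(S2)] $\dif X=-\dif K-\beta(t)\nabla\Psi(X)\dif t+\sigma(t,X)\dif W$;
\item[(S3)] $\inner{w-X,\dif K}\le(\Phi(w)-\Phi(X))\dif t$ for all $w\in\dom\Phi$.
\end{enumerate}
\end{definition}

For existence and uniqueness we refer to \cite[Chapter 4]{PR} and \cite[Appendix B]{LSSPQ}. Our convergence results apply to any strong solution.

\begin{lemma}\label{lem:test}
Almost surely, $\inner{\zeta-X,\dif K}\le(\Phi(\zeta)-\Phi(X))\dif t$ for every continuous path $\zeta$, defined on a time interval, along which $\Phi$ is locally bounded.
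\end{lemma}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

We now single out the directions in which the penalty can absorb noise. Let $\scrN\subset\R^{d}$ be a linear subspace, let $Q$ be the orthogonal projection onto $\scrN$, and let $P=\mathrm{Id}-Q$.

\begin{assumption}[Splitting of the penalty]\label{ass:split}
We have $\Psi(x)=\psi(Qx)+\Psi_{1}(x)$, where $\psi:\scrN\to[0,\infty)$ and $\Psi_{1}:\R^{d}\to[0,\infty)$ are convex and $\psi^{-1}(0)=\{0\}$. Moreover, there are $z_{0}\in C$ and $\delta,M>0$ such that
\begin{equation}\label{eq:Slater}
\Psi_{1}(w)=0\ \text{ and }\ f(w)\le M\qquad\text{for all }w\in B_{0}:=\{z_{0}+y\mid y\in\scrN,\ \norm{y}\le\delta\}.
\end{equation}
\end{assumption}

Note that $C\subset\scrN^{\perp}$. We call the splitting \emph{regular} if $\Psi_{1}=\Psi_{1}\circ P$ and $\psi(y)\ge\mu\norm{y}^{2}$ near $0$ for some $\mu>0$. The last inequality holds whenever $\Psi$ has quadratic growth, because $\psi(y)=\Psi(z_{0}+y)$ for $\norm y\le\delta$.

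\begin{remark}\label{rem:examples}
Assumption \ref{ass:split} always holds with $\scrN=\{0\}$. Suppose that there is a point $z_{0}\in C\cap\Int(\dom\Phi)$, as is assumed in \cite[Appendix B]{LSSPQ}. Then it also holds with the largest possible subspace $\scrN=C^{\perp}$ in the following cases.
\begin{itemize}
\item[(a)] $C$ is affine and $\Psi$ is arbitrary. A convex function that is constant on a line is constant on all parallel lines, so $\Psi=\Psi\circ Q$ and we take $\Psi_{1}=0$. Both numerical examples of \cite{LSSPQ} have an affine feasible set.
\item[(b)] $C$ is arbitrary and $\Psi(x)=\frac12\dist(x,C)^{2}=\frac12\norm{Qx}^{2}+\frac12\dist(Px,C)^{2}$.
\item[(c)] $\Psi(x)=\frac12\norm{Ax-q}^{2}+\frac12\norm{(A'x-q')_{+}}^{2}$, where $A'z_{0}<q'$ componentwise.
\end{itemize}
The splitting is regular in (b), and in (a) if $\Psi$ has quadratic growth.
\end{remark}

\begin{assumption}\label{ass:noise}
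The map $\sigma:[0,\infty)\times\R^{d}\to\R^{d\times m}$ is measurable, and Lipschitz in $x$ with a locally square integrable constant. There are $\Sigma\in L^{2}(0,\infty)$ and a continuous function $s\ge0$ such that
\[
\norm{P\sigma(t,x)}_{\rm F}\le\Sigma(t),\qquad\norm{Q\sigma(t,x)}_{\rm F}\le s(t)\qquad\text{for all }t,x.
\]
\end{assumption}

\begin{assumption}\label{ass:TN}
With $\Lambda(t)=\log\big(e+t+\int_{0}^{t}s^{2}\big)$, we have $s(t)^{2}\Lambda(t)/\beta(t)\to0$ as $t\to\infty$.
\end{assumption}

\begin{definition}\label{def:width}
A \emph{width} is a positive function $\rho$, defined and non-increasing for large $t$, such that $\rho(t)\to0$ and, for large $t$,
\[
\beta(t)\psi(y)\ge s(t)^{2}\Lambda(t)\qquad\text{for all }y\in\scrN\text{ with }\norm y\ge\rho(t).
\]
\end{definition}

The sublevel sets of $\psi$ shrink to $\{0\}$ as the level tends to $0$, so a width exists under Assumption \ref{ass:TN}. If $\psi(y)\ge\mu\norm y^{2}$ near $0$, any positive non-increasing majorant of $s\sqrt{\Lambda/(\mu\beta)}$ that tends to $0$ is a width.

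\subsection{An energy with a boundary layer}
\label{sec:energy}

In this subsection Assumptions \ref{ass:data}--\ref{ass:TN} hold, and we fix $z\in\scrS$ and a width $\rho$. We replace $\rho(t)$ by $3\int_{t-1}^{t}\rho$. The new width is locally Lipschitz, is at least three times the old one, and is integrable if the old one is. By convexity of $\psi$, there is $T$ such that, for $t\ge T$,
\begin{equation}\label{eq:width}
\beta(t)\psi(y)\ge3s(t)^{2}\Lambda(t)\frac{\norm y}{\rho(t)}\qquad\text{whenever }y\in\scrN,\ \norm y\ge\rho(t).
\end{equation}
After increasing $T$ we also have $3\rho(t)\le1$ and $\theta(t):=3\rho(t)/\delta\le1/2$.

A \emph{weight} is a continuous non-increasing function $\eps$ with $e^{-2\Lambda}\le\eps\le1$ and $\int_{T}^{\infty}\eps s^{2}<\infty$. The function $e^{-2\Lambda}$ is a weight, because
\begin{equation}\label{eq:weight}
\int_{0}^{\infty}e^{-2\Lambda(t)}(1+s(t)^{2})\dif t=1/e .
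\end{equation}

Fix a smooth function $\vartheta$ with $\vartheta=0$ on $(-\infty,1]$, $\vartheta=1$ on $[3,\infty)$ and $0\le\vartheta'\le1$. For numbers $\eps\in(0,1]$ and $\rho>0$ put
\[
\varphi_{\eps,\rho}(r)=\eps^{1-\vartheta(r/\rho)},\qquad g_{\eps,\rho}(r)=\int_{0}^{r}\tau\,\varphi_{\eps,\rho}(\tau)\dif\tau .
\]
The profile $\varphi_{\eps,\rho}$ equals $\eps$ on $[0,\rho]$ and $1$ on $[3\rho,\infty)$. Dropping the subscripts, we have
\begin{equation}\label{eq:profile}
0\le\varphi'\le\frac{\log(1/\eps)}{\rho}\varphi,\qquad
0\le\frac{r^{2}}2-g(r)\le\frac92\rho^{2},\qquad
\partial_{\eps}g\ge0,\qquad |\partial_{\rho}g|\le9\rho .
\end{equation}
The last bound follows from $\partial_{\rho}g(r)=-\rho^{-1}\int_{0}^{r}\tau^{2}\varphi'(\tau)\dif\tau$.

Given a weight $\eps$, our energy is
\[
V(t,x)=\tfrac12\norm{Px-z_{t}}^{2}+g_{\eps(t),\rho(t)}(\norm{Qx}).
\]
Here $z_{t}\in C$ is either the \emph{moving anchor} $z_{t}=z+\theta(t)(z_{0}-z)$ or, if the splitting is regular, the \emph{fixed anchor} $z_{t}=z$. By \eqref{eq:profile},
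\begin{equation}\label{eq:close}
0\le\tfrac12\norm{x-z_{t}}^{2}-V(t,x)\le\tfrac92\rho(t)^{2}.
\end{equation}
From now on we write $y=Qx$ and $\varphi=\varphi_{\eps(t),\rho(t)}(\norm y)$. The gradient of $V$ in $x$ is
\[
\nabla V(t,x)=Px-z_{t}+\varphi y=x-\zeta,\qquad\text{where }\zeta=\zeta(t,x):=z_{t}+(1-\varphi)y .
\]
The purpose of the construction is that $\zeta$ is an admissible test point for every $x$. Indeed, $\norm{(1-\varphi)y}\le3\rho=\delta\theta$. For the moving anchor this gives $\zeta\in(1-\theta)z+\theta B_{0}$, so that
\begin{equation}\label{eq:anchor}
\Psi_{1}(\zeta)=0\qquad\text{and}\qquad f(\zeta)\le M\theta(t).
\end{equation}
We use the fixed anchor only when $\Phi$ is real-valued. In that case $\Psi_{1}(\zeta)=\Psi_{1}(z)=0$ as well. Finally, define
\[
E_{t}(x)=\tfrac14\varphi\,\beta(t)\psi(y),\qquad D_{t}(x)=f(x)+\beta(t)\Psi_{1}(x)+E_{t}(x).
\]

\begin{proposition}\label{prop:energy}
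There is a deterministic integrable function $\kappa\ge0$ such that, on $[T,\infty)$, the process $V=V(t,X(t))$ satisfies
\begin{equation}\label{eq:energy}
\dif V\le\big[f(\zeta)-D_{t}(X)-E_{t}(X)+\kappa(t)(1+V)\big]\dif t+\inner{\nabla V,\sigma(t,X)\dif W}.
\end{equation}
\end{proposition}

\begin{proof}
The function $g_{\eps,\rho}(\norm y)$ equals $\eps\norm y^{2}/2$ near $y=0$, so it is smooth in $(y,\eps,\rho)$. The functions $\eps(t)$ and $\rho(t)$ are continuous and monotone. Thus It\^o's formula applies, and we estimate its terms in turn.

\emph{Drift.} Lemma \ref{lem:test} gives $-\inner{\nabla V,\dif K}\le(f(\zeta)-f(X))\dif t$. Next, $\Psi(\zeta)=\psi((1-\varphi)y)\le(1-\varphi)\psi(y)$. Therefore
\[
-\inner{\nabla V,\nabla\Psi(x)}\le\Psi(\zeta)-\Psi(x)\le-\Psi_{1}(x)-\varphi\psi(y).
\]

\emph{Second-order term.} We have $\nabla^{2}V\preceq P+(\varphi+\norm y\varphi')Q$. If $\norm y\le\rho$, then $\varphi+\norm y\varphi'=\eps$. If $\norm y\ge\rho$, then \eqref{eq:profile}, the bounds $\log(1/\eps)\le2\Lambda$ and $\Lambda\ge1$, and \eqref{eq:width} give
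\[
s^{2}(\varphi+\norm y\varphi')\le3\varphi s^{2}\Lambda\norm y/\rho\le\varphi\beta\psi(y).
\]
In both cases
\[
\tfrac12\operatorname{tr}(\sigma^{\top}\nabla^{2}V\sigma)\le\tfrac12\Sigma^{2}+\tfrac12\eps s^{2}+\tfrac12\varphi\beta\psi(y).
\]

\emph{Time dependence.} The variation of $\eps$ contributes a non-positive term, since $\partial_{\eps}g\ge0$. As $\norm{Px-z_{t}}\le\sqrt{2V}\le1+V$, the variation of $\rho$ and $z_{t}$ contributes at most
\[
\big(9\rho+3\delta^{-1}\norm{z_{0}-z}(1+V)\big)|\dot\rho|\dif t .
\]
The sum of these estimates is \eqref{eq:energy} with $\kappa=\frac12\Sigma^{2}+\frac12\eps s^{2}+3(1+\delta^{-1}\norm{z_{0}-z})|\dot\rho|$.
\end{proof}

Inside the layer, $D_{t}$ retains only a small fraction of the penalty $\beta\psi$. The next lemma makes up for this loss by a small displacement of the point.

\begin{lemma}\label{lem:shift}
For $t\ge T$ and $x\in\R^{d}$ there are $\theta'\in\{0,\theta(t)\}$ and $w\in B_{0}$ such that $x'=(1-\theta')x+\theta'w$ satisfies
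\[
H_{t}(x')\le(1-\theta')D_{t}(x)+\theta'M .
\]
In particular, $D_{t}\ge-2\chi(t)-2M\theta(t)$.
\end{lemma}

\begin{proof}
If $\varphi=1$, then $H_{t}(x)\le D_{t}(x)$ and we take $\theta'=0$. Otherwise $\norm y<3\rho=\delta\theta$. Take $\theta'=\theta$ and $w=z_{0}-(1-\theta)y/\theta\in B_{0}$. Then $Qx'=0$, so $H_{t}(x')=(f+\frac14\beta\Psi_{1})(x')$. The claim follows from convexity and \eqref{eq:Slater}. The last assertion follows from \eqref{eq:mult} and $\theta\le1/2$.
\end{proof}

\section{Almost sure convergence of the trajectory}
\label{sec:main}

We can now state the main result of the paper.

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:data}--\ref{ass:TN} hold, together with one of the following conditions.
\begin{itemize}
\item[(i)] \eqref{eq:AC} holds and there is an integrable width.
\item[(ii)] \eqref{eq:AC} holds, the splitting is regular, $\Phi$ is real-valued, $s^{2}\beta$ is positive and non-decreasing, and $\int_{0}^{\infty}s/\sqrt\beta<\infty$.
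\item[(iii)] \eqref{eq:AC} holds, the splitting is regular, $\Phi$ has a locally Lipschitz gradient on $\R^d$, and $\int_{0}^{\infty}s^{2}/\beta<\infty$.
\item[(iv)] $\scrS$ is a singleton.
\end{itemize}
Then every strong solution $X$ of \eqref{eq:SDI} converges almost surely to an $\scrS$-valued random variable. In particular $\Psi(X(t))\to0$ almost surely, and $\Phi(X(t))\to\Phi_{*}$ almost surely if $\Phi$ is continuous.
\end{theorem}

\begin{proof}[Proof in cases (i)--(iii)]
\emph{Step 1.} Fix $z\in\scrS$. We claim that the anchor and the weight can be chosen so that, after increasing $T$,
\begin{equation}\label{eq:claim}
f(\zeta)-D_{t}(x)-E_{t}(x)\le c(t)\ \text{ for all $x$ and $t\ge T$},\qquad\limsup_{t\to\infty}\sup_{x}f(\zeta(t,x))\le0,
\end{equation}
for a deterministic integrable function $c\ge0$.

In case (i), take an integrable width, the moving anchor and $\eps=e^{-2\Lambda}$. Then \eqref{eq:anchor} and Lemma \ref{lem:shift} give \eqref{eq:claim} with $c=2\chi+3M\theta$.

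In cases (ii) and (iii), take any width and the fixed anchor. Put $\nu=1$, $k=s\sqrt\beta$ in case (ii), and $\nu=2$, $k=\beta$ in case (iii). There is $L>0$ with
\[
f(z+v)\le-\inner{p,v}+L\norm v^{\nu}\qquad\text{for }\norm v\le1 .
\]
For $\nu=1$ this holds because $\Phi$ is locally Lipschitz, and for $\nu=2$ because $-p=\nabla\Phi(z)$. The second part of \eqref{eq:claim} follows, as $\norm{\zeta-z}\le3\rho$. The hypotheses show that
\[
\eps=\min\{1,\ e^{-2\Lambda}+4L/(\mu k)\}
\]
is a weight. Increase $T$ so that $\psi(y)\ge\mu\norm y^{2}$ for $\norm y\le3\rho(T)$.

If $\varphi=1$, then $\zeta=z$ and $f(\zeta)-D_{t}(x)\le-H_{t}(x)\le\chi$. Suppose that $\varphi<1$, so that $\eps<1$ and $\norm y<3\rho$. By \eqref{eq:mult}, the definition of $\chi$, and $\Psi_{1}=\Psi_{1}\circ P$,
\begin{align*}
f(\zeta)-f(x)&\le\inner{p,Px+\varphi y-z}+L\norm y^{\nu}\\
&\le\chi+\tfrac14\beta\Psi(Px+\varphi y)+L\norm y^{\nu}
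\le\chi+\tfrac14\beta\Psi_{1}(x)+E_{t}(x)+L\norm y^{\nu}.
\end{align*}
Hence $f(\zeta)-D_{t}(x)\le\chi+L\norm y^{\nu}$. On the other hand,
\[
E_{t}(x)\ge\tfrac14\eps\beta\mu\norm y^{2}\ge L\beta\norm y^{2}/k .
\]
In case (iii) the right side is $L\norm y^{2}$, so \eqref{eq:claim} holds with $c=\chi$. In case (ii) it is $L\norm y^{2}\sqrt\beta/s\ge L\norm y-Ls/\sqrt\beta$, so \eqref{eq:claim} holds with $c=\chi+Ls/\sqrt\beta$.

\emph{Step 2.} Apply Lemma \ref{lem:RS} to \eqref{eq:energy}, with $\kappa+c$ in place of $\kappa$ and
\[
\Delta=c+D_{t}(X)+E_{t}(X)-f(\zeta)\ge0 .
\]
Almost surely, $V(t,X(t))$ converges and $\int_T^\infty\Delta<\infty$. By \eqref{eq:close} and $z_{t}\to z$, the path $X$ is bounded and $\norm{X(t)-z}$ converges. Applying this to a countable dense subset of $\scrS$, we obtain an event of probability one on which $\norm{X(t)-z}$ converges for all $z\in\scrS$.

\emph{Step 3.} Fix one $z\in\scrS$ and a path with the properties of Step 2. There are $t_{n}\to\infty$ such that $\Delta(t_{n})\to0$ and $x_{n}=X(t_{n})$ tends to some $\bar x$. Since $D_{t}(X)\le\Delta+f(\zeta)$, we have $\limsup_{n}D_{t_{n}}(x_{n})\le0$. The points $x_{n}'$ of Lemma \ref{lem:shift} also tend to $\bar x$, and $\limsup_{n}H_{t_{n}}(x_{n}')\le0$. Lemma \ref{lem:limit} gives $\bar x\in\scrS$. Therefore $\norm{X(t)-\bar x}$ converges, and its limit is $0$.
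\end{proof}

\begin{proof}[Proof in case (iv)]
Let $\scrS=\{z\}$. Take any width, the moving anchor and $\eps=e^{-2\Lambda}$. Fix $\eta\in(0,1)$. By \eqref{eq:close}, it suffices to prove that $\limsup_{t}V(t,X(t))\le2\eta$ almost surely. All estimates below hold for $t$ beyond a deterministic time.

By Lemma \ref{lem:limit} and compactness, there is a constant $c>0$ with $H_{t}\ge2c$ on the sphere $\norm{x-z}=\sqrt\eta$. As $H_{t}$ is convex and $H_{t}(z)=0$, the same bound holds outside the sphere. If $V(t,x)\ge\eta$, then $\norm{x-z_{t}}\ge\sqrt{2\eta}$, and so the point $x'$ of Lemma \ref{lem:shift} satisfies $\norm{x'-z}\ge\sqrt\eta$. Hence $D_{t}(x)\ge2c-M\theta$, and \eqref{eq:anchor} gives $f(\zeta)-D_{t}(x)\le-c$. If $V(t,x)\le\eta$, then $x$ lies in a fixed bounded set, so $f(\zeta)-D_{t}(x)\le M-f(x)\le c'$ for a constant $c'>0$.

Put $\lambda=\lambda(t)=2\Lambda(t)/\eta\ge1$, and define $h=h_{t}$ on $[0,\infty)$ by
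\[
h(0)=0,\qquad h'(v)=\lambda^{-1}\log\big(1+e^{\lambda(v-2\eta)}\big).
\]
This function is non-increasing in $t$, and
\[
(v-2\eta)_{+}\le h'(v)\le1+v,\qquad 0\le h''\le\min\{1,\lambda h'\},\qquad h'\le\eps\ \text{ on }[0,\eta].
\]
The previous paragraph therefore gives
\begin{equation}\label{eq:h1}
h'(V)\,[f(\zeta)-D_{t}(x)]\le-c\,h'(V)+(c+c')\eps .
\end{equation}

The It\^o correction of $h(V)$ is
\[
\tfrac12h''(V)\norm{\sigma^{\top}\nabla V}^{2}\le2\Sigma^{2}V+h''(V)s^{2}\varphi^{2}\norm y^{2}.
\]
If $\norm y\le\rho$, the last term is at most $\eps s^{2}$. Let $\norm y\ge\rho$. By \eqref{eq:close} and $3\rho\le1$ we have $\norm y\le1+V$. Also $(1+v)h''(v)\le4\lambda h'(v)$: use $h''\le\lambda h'$ if $v\le3$, and $h''\le1$ and $h'(v)\ge v-2$ if $v\ge3$. Together with \eqref{eq:width}, this yields
\[
h''(V)s^{2}\varphi^{2}\norm y^{2}\le h''(V)\norm y\,\frac{\rho}{3\Lambda}\,\varphi\beta\psi(y)
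\le\frac{8\rho}{3\eta}\,h'(V)\,\varphi\beta\psi(y)\le h'(V)E_{t}(x).
\]
Finally, $(1+v)^{2}$ is at most a constant multiple of $1+h(v)$. We combine these bounds with \eqref{eq:energy}, \eqref{eq:h1} and \eqref{eq:weight}. For $Z=h_{t}(V(t,X(t)))$ we obtain
\[
\dif Z\le[\tilde\kappa(t)(1+Z)-c\,h'(V)]\dif t+\dif\scrM,
\]
with $\tilde\kappa$ integrable and $\scrM$ a continuous local martingale. By Lemma \ref{lem:RS}, almost surely $Z$ converges and $h'(V)\to0$ along a sequence $t_{n}\to\infty$. Along this sequence $Z\le Vh'(V)\le(2\eta+h'(V))h'(V)\to0$. Hence $\frac12(V-2\eta)_{+}^{2}\le Z\to0$ as $t\to\infty$.
\end{proof}

\begin{remark}
For $\scrN=\{0\}$ and $s=0$, Assumptions \ref{ass:split} and \ref{ass:TN} hold trivially, and $\rho(t)=e^{-t}$ is a width. Case (i) then gives \cite[Theorem 4.4]{LSSPQ}. In case (i), every continuous noise level $s$ is admissible once $\beta$ grows fast enough.
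\end{remark}

\begin{remark}
Let $s$ be a positive constant, so that $\Lambda(t)\sim\log t$. Assumption \ref{ass:TN} then reads $\beta(t)/\log t\to\infty$. For $\scrN\ne\{0\}$, both this and the integral condition in (iii) follow from \eqref{eq:AC}. Cases (i)--(iv) thus give the four sufficient conditions in the table of Section \ref{sec:intro}.
\end{remark}

\section{Sharpness of the conditions}
\label{sec:sharp}

\subsection{The critical schedules}

For $a>1$ and $\gamma\ge0$ consider
\begin{equation}\label{eq:critical}
\beta(t)=(e+t)^{a}\log^{\gamma}(e+t),\qquad s(t)=(e+t)^{a/2-1}.
\end{equation}
The value $a=2$ corresponds to noise of constant intensity. Let $\Psi(x)=\frac12\norm{Qx}^{2}$. Then \eqref{eq:AC} and Assumption \ref{ass:TN} hold. Theorem \ref{th:main} gives convergence for real-valued $\Phi$ if $\gamma>2$, and for general $\Phi$ if $\gamma>3$. Neither exponent can be lowered.

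\begin{theorem}\label{th:sharp}
Let $\beta$ and $s$ be given by \eqref{eq:critical}. In each of the two cases below there are data satisfying Assumptions \ref{ass:data}--\ref{ass:TN} and \eqref{eq:AC}, with $\Psi(x)=\frac12\norm{Qx}^{2}$, additive noise, $\Sigma=0$ and $\scrS$ a compact segment, such that the solution starting at $0$ almost surely fails to converge.
\begin{itemize}
\item[(a)] $\gamma<2$, with $\Phi$ Lipschitz on $\R^{d}$.
\item[(b)] $\gamma<3$, with $\Phi$ the sum of a linear function and the indicator of a closed convex set.
\end{itemize}
\end{theorem}

\begin{proof}
The noise acts in a new direction on each dyadic time interval. In each of these directions the objective is tilted slightly towards one end of $\scrS$.

\emph{Step 1: the data.} Let $\gamma'=\gamma$ in case (a) and $\gamma'=\gamma-1$ in case (b). Fix $n\ge3$ with $2/(n-2)+\gamma'/2\le1$. Lemma \ref{lem:vectors} provides unit vectors $e_{1},e_{2},\ldots\in\R^{n}$ and numbers $\alpha_{k}=c_{n}k^{-2/(n-2)}\in(0,1]$ with
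\begin{equation}\label{eq:vectors}
0\le\inner{e_{j},e_{k}}\le1-\alpha_{j}\qquad\text{for }j\ne k .
\end{equation}
Put $\rho_{k}=c_{0}2^{-k}k^{-\gamma'/2}\le1$, where $c_{0}\in(0,1]$ is a small constant chosen below. Then $\sum_{k}\alpha_{k}\rho_{k}2^{k}=\infty$. Split the positive integers into consecutive finite blocks $B$ with $\sum_{k\in B}\alpha_{k}\rho_{k}2^{k}\ge1$. Let $\varsigma_{k}\in\{-1,1\}$ be constant on each block and alternate from block to block. For $u\in\R$ and $y\in\R^{n}$ define
\[
G(u,y)=\max\Big\{\norm y,\ \sup_{k}\big[(1+\alpha_{k})|\inner{e_{k},y}|-\alpha_{k}\rho_{k}(1-\varsigma_{k}u)\big]\Big\}.
\]
This function is convex, $1$-Lipschitz in $u$ and $2$-Lipschitz in $y$. For $|u|\le1$ we have $\norm y\le G(u,y)\le2\norm y$ and, by \eqref{eq:vectors},
\begin{equation}\label{eq:G}
G(u,\tau e_{k})=|\tau|+\alpha_{k}\big(|\tau|-\rho_{k}(1-\varsigma_{k}u)\big)_{+},\qquad
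G(u,y)\ge G(u,\inner{e_{k},y}e_{k}).
\end{equation}
Thus $G(u,\tau e_{k})$ is a non-decreasing function of $\varsigma_{k}u\in[-1,1]$, with constant slope $\alpha_{k}\rho_{k}$ if $|\tau|\ge2\rho_{k}$.

In case (a), let $x=(u,y)$ and $\Phi(x)=G(u,y)+(|u|-1)_{+}$. In case (b), let $x=(u,r,y)$ and
\[
\Phi(x)=r\ \text{ if }|u|\le1\text{ and }r\ge G(u,y),\qquad\Phi(x)=+\infty\ \text{ otherwise.}
\]
In both cases $\scrN$ is the $y$-space, $\Psi=\frac12\norm y^{2}$, and $\scrS$ is the segment $|u|\le1$ of the $u$-axis. Assumption \ref{ass:split} holds, with $z_{0}=(0,1,0)$ in case (b). Let $W$ be scalar. Let $\sigma(t)=s(t)e_{k}\in\scrN$ on $I_{k}=[2^{k},2^{k+1})$ for $k\ge1$, and $\sigma=0$ on $[0,2)$. We write $I_{k}'$ for the second half of $I_{k}$.

\emph{Step 2: a common description.} Denote the components of $X$ by $U,R,Y$ and those of $K$ by $K^{u},K^{r},K^{y}$. Put $\ell(t)=t$ in case (a), and $\ell(t)=t+R(t)=t-K^{r}(t)$ in case (b). We claim that $|U|\le1$, that $\ell$ is non-decreasing, and that
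\begin{equation}\label{eq:VI}
(U-u')\dif U+\inner{y'-Y,\dif K^{y}}\le\big(G(u',y')-G(U,Y)\big)\dif\ell
\end{equation}
for all continuous paths $(u',y')$ with $|u'|\le1$. We use Lemma \ref{lem:test} and $\dif U=-\dif K^{u}$.

In case (a), projecting $u$ onto $[-1,1]$ does not increase $\Phi$. Testing with the projected path shows that $\dist(U,[-1,1])^{2}$ is non-increasing. So $|U|\le1$, and \eqref{eq:VI} is Lemma \ref{lem:test}.

In case (b), the test path $(U,R+1,Y)$ gives $\dif\ell\ge0$. The test path $(u',G(u',y'),y')$ gives \eqref{eq:VI} with $R$ in place of $G(U,Y)$. This implies \eqref{eq:VI}, because $R\ge G(U,Y)$. Taking $(u',y')=(U,Y)$ also shows that
\begin{equation}\label{eq:contact}
R=G(U,Y)\qquad\dif\ell\text{-almost everywhere.}
\end{equation}

We now use \eqref{eq:VI} with $u'=U$ and three choices of $y'$. First, $y'=Y+v$ with constant $v$ gives $\norm{\dif K^{y}}\le2\dif\ell$. Second, $y'=0$ gives $\inner{Y,\dif K^{y}}\ge0$. By It\^o's formula and Fatou's lemma,
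\[
\Ex\norm{Y(t)}^{2}\le\int_{0}^{t}e^{-2\int_{v}^{t}\beta}s(v)^{2}\dif v=O(t^{-2}),
\]
where the last bound follows by splitting the integral at $t/2$. Hence $\sum_{k}\norm{Y(2^{k})}<\infty$ almost surely. Third, on $I_{k}$ write $Y=\tau e_{k}+Y^{\perp}$ with $\tau=\inner{e_{k},Y}$. The choice $y'=\tau e_{k}$ and \eqref{eq:G} give $\inner{Y^{\perp},\dif K^{y}}\ge0$. No noise acts on $Y^{\perp}$ and $\beta\ge1$, so
\begin{equation}\label{eq:perp}
\norm{Y^{\perp}(t)}\le\norm{Y(2^{k})}\,e^{-(t-2^{k})}\qquad\text{for }t\in I_{k}.
\end{equation}

For $t'<t$ in $I_{k}$, variation of constants gives
\begin{equation}\label{eq:voc}
\tau(t)=e^{-\int_{t'}^{t}\beta}\tau(t')+J(t',t)-\int_{t'}^{t}e^{-\int_{v}^{t}\beta}\inner{e_{k},\dif K^{y}(v)},
\end{equation}
where $J(t',t)=\int_{t'}^{t}e^{-\int_{v}^{t}\beta}s(v)\dif W(v)$ is a centred Gaussian variable. If $t-t'\ge1/\beta(2^{k+1})$, then
\begin{equation}\label{eq:var}
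\operatorname{Var}J(t',t)\ge e^{-2}\inf_{I_{k}}s^{2}/\beta(2^{k+1})\ge c_{1}4^{-k}k^{-\gamma},
\end{equation}
with $c_{1}>0$ depending only on $a$ and $\gamma$.

\emph{Step 3: a consequence of convergence.} Let $T_{k}$ be the $\dif\ell$-measure of $\{t\in I_{k}\mid|\tau(t)|\ge2\rho_{k}\}$. Consider a convergent path, and choose $\varsigma\in\{-1,1\}$ with $\varsigma\lim U\ge0$. For large $t$ we have $\varsigma U(t)\ge-1/2$ and $\ell(t+1)-\ell(t)\le2$. Let $k$ be large, with $\varsigma_{k}=\varsigma$. On $I_{k}$, apply \eqref{eq:VI} with $u'=U-\varsigma/2$ and $y'=Y$. By \eqref{eq:G} and the Lipschitz property of $G$,
\[
\varsigma\dif U\le\big(-\alpha_{k}\rho_{k}\mathbf 1_{\{|\tau|\ge2\rho_{k}\}}+8\norm{Y^{\perp}}\big)\dif\ell .
\]
Integrating and using \eqref{eq:perp}, we get
\[
\alpha_{k}\rho_{k}T_{k}\le\varsigma\big(U(2^{k})-U(2^{k+1})\big)+32\norm{Y(2^{k})}.
\]
Summation over a block shows that, on almost every convergent path,
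\begin{equation}\label{eq:blocks}
\sum_{k\in B}\alpha_{k}\rho_{k}T_{k}\to0\qquad\text{along the blocks $B$ of sign }\varsigma .
\end{equation}
It remains to show that \eqref{eq:blocks} almost surely fails for both signs.

\emph{Step 4: case (a).} Here $\dif\ell=\dif t$. By \eqref{eq:voc}, for $t\in I_{k}'$,
\[
|\tau(t)-J(2^{k},t)|\le\norm{Y(2^{k})}e^{-2^{k-1}}+2/\beta(2^{k}).
\]
Since $a>1$, the right side is almost surely at most $\rho_{k}$ for large $k$. So for all late blocks, the sum in \eqref{eq:blocks} is at least
\[
Z_{B}=\sum_{k\in B}\alpha_{k}\rho_{k}\int_{I_{k}'}\mathbf 1_{\{|J(2^{k},t)|\ge3\rho_{k}\}}\dif t .
\]
By \eqref{eq:var} we can choose $c_{0}$ so that each indicator has expectation at least $1/2$. Let $m_{B}=\sum_{k\in B}\alpha_{k}\rho_{k}2^{k-1}\ge1/2$. Then $0\le Z_{B}\le m_{B}$ and $\Ex Z_{B}\ge m_{B}/2$, whence $\Pr(Z_{B}\ge m_{B}/4)\ge1/4$. The variables $Z_{B}$ are independent. By the second Borel--Cantelli lemma, almost surely $Z_{B}\ge1/8$ for infinitely many blocks of each sign.

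\emph{Step 5: case (b).} We claim that, almost surely, $R\ge5\rho_{k}$ on $I_{k}'$ for all large $k$. Suppose that $R(t)<5\rho_{k}$ for some $t\in I_{k}'$. Since $\ell$ is non-decreasing, $\norm Y\le R\le6\rho_{k}$ on the window $[t-\rho_{k},t]\subset I_{k}$. Since $R\ge0$, the increment of $\ell$ over the window is at most $6\rho_{k}$. By \eqref{eq:voc}, $|J(t',t'')|\le24\rho_{k}$ for all $t'<t''$ in the window.

Cut $I_{k}$ into cells of length $1/\beta(2^{k+1})$, discarding a remainder. There are $e^{O(k)}$ cells, and for large $k$ the window contains at least $2^{(a-1)k/2}$ consecutive ones. The variables $J$ attached to the cells are independent. Here $\rho_{k}^{2}=c_{0}^{2}4^{-k}k^{1-\gamma}$, so by \eqref{eq:var} the level $24\rho_{k}$ is at most $24c_{0}\sqrt{k/c_{1}}$ standard deviations. Choose $c_{0}$ so small that, for large $k$, each $|J|$ exceeds this level with probability at least $2^{-(a-1)k/4}$. A union bound over the first cell of the window gives
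\[
\Pr\Big(\inf_{I_{k}'}R<5\rho_{k}\Big)\le e^{O(k)}\exp\big(-2^{(a-1)k/4}\big).
\]
The right side is summable, which proves the claim.

By \eqref{eq:contact}, for large $k$ we have $2\norm Y\ge R\ge5\rho_{k}$ at $\dif\ell$-almost every point of $I_{k}'$. By \eqref{eq:perp}, also $\norm{Y^{\perp}}\le\rho_{k}/2$ there, and hence $|\tau|\ge2\rho_{k}$. On a convergent path the increment of $\ell$ over $I_{k}'$ is at least $2^{k-2}$ for large $k$. So $T_{k}\ge2^{k-2}$, and the sums in \eqref{eq:blocks} are eventually at least $1/4$. Convergence therefore has probability zero.
\end{proof}

\begin{corollary}\label{cor:power}
Let $\beta(t)=(e+t)^{a}$ with $a>1$, and let $s(t)=(e+t)^{b}$ with $b\in\R$. The following statements are equivalent.
\begin{itemize}
\item[(1)] In every dimension, and for all data satisfying Assumptions \ref{ass:data}--\ref{ass:noise} in which $\Psi$ has quadratic growth, every strong solution converges almost surely to an $\scrS$-valued random variable.
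\item[(2)] $b<a/2-1$.
\end{itemize}
\end{corollary}

\begin{proof}
Assume (2). Then \eqref{eq:AC} and Assumption \ref{ass:TN} hold, and a constant multiple of $t^{b-a/2}\sqrt{\log t}$ is an integrable width. So Theorem \ref{th:main}(i) gives (1). If $b\ge a/2-1$, the example of Theorem \ref{th:sharp}(a) with $\gamma=0$ obeys the noise bound $s$ and contradicts (1).
\end{proof}

\subsection{The remaining hypotheses}

The three parts of the next proposition concern Assumption \ref{ass:TN}, the condition $\Sigma\in L^{2}$, and condition \eqref{eq:Slater}, in this order.

\begin{proposition}\label{prop:hyp}
\begin{itemize}
\item[(i)] Let $d=1$, $\Phi=0$, $\Psi(x)=x^{2}/2$ and $\sigma=1$. Then $X(t)\to0$ almost surely if and only if $\beta(t)/\log t\to\infty$.
\item[(ii)] Let $\Phi=0$, and let Assumption \ref{ass:split} hold with $\scrN=C^{\perp}$. If $\sigma=\sigma(t)$ and $\int_{0}^{\infty}\norm{P\sigma}_{\rm F}^{2}=\infty$, then for every $\beta$ the probability that $X$ converges to a point of $C$ is zero.
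\item[(iii)] There is a penalty $\Psi$ on $\R^{2}$ with quadratic growth and $C=[0,\infty)\times\{0\}$ that has the following property. If $\Phi=0$, $\sigma(t)=(0,s(t))^{\top}$ and $\int_{0}^{\infty}s^{2}=\infty$, then $X$ is almost surely unbounded, for every $\beta$.
\end{itemize}
\end{proposition}

\begin{proof}
In all three parts $K=0$, because $\Phi=0$.

(i) Sufficiency is Theorem \ref{th:main}(iv). Necessity follows from a classical argument; compare \cite{CW}. Suppose that $\beta(t_{j})\le c\log t_{j}$ for a sequence $t_{j}\to\infty$. The variables $J_{k}=X(k+1)-e^{-\int_{k}^{k+1}\beta}X(k)$ are independent centred Gaussians. For large $j$ and $k+1\le t_{j}$, their variance is at least $1/(4c\log t_{j})$. So there is $\eta>0$ with $\Pr(|J_{k}|>\eta)\ge t_{j}^{-1/2}$ for these $j$ and $k$. Thus $\sum_{k}\Pr(|J_{k}|>\eta)=\infty$, and almost surely $X(t)\not\to0$.

(ii) The convex set $\Psi_{1}^{-1}(0)$ contains $C$ and $B_{0}$, and $C$ spans $\scrN^{\perp}$. Hence its interior meets $\scrN^{\perp}$. The vectors $v\in\scrN^{\perp}$ with $\int_0^\infty\norm{\sigma^{\top}v}^{2}<\infty$ form a proper subspace of $\scrN^{\perp}$. Choose a countable dense subset of $\scrN^{\perp}$ that avoids it. Almost surely, $\limsup_{t}\int_{0}^{t}\inner{v,\sigma\dif W}=\infty$ for all $v$ in this set.

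If $X(t)\to\bar x\in C$, choose such a $v$ with $\bar x+v\in\Int\Psi_{1}^{-1}(0)$. For large $t$ we have $\Psi(X+v)=\psi(QX)\le\Psi(X)$, so $\inner{\nabla\Psi(X),v}\le0$. Then $\dif\inner{v,X}\ge\inner{v,\sigma\dif W}$, which contradicts the boundedness of $X$.

(iii) Let $\Pi=\{(\alpha,\tau)\mid\alpha\le-\tau^{2}/2\}$. For $x=(u,y)$ put
\[
\Psi(x)=\tfrac12y^{2}+\Psi_{1}(x),\qquad\Psi_{1}(x)=\max_{w\in\Pi}\big\{\inner{w,x}-\tfrac12\norm w^{2}\big\}.
\]
The function $\Psi_{1}$ is convex, and its gradient is the projection onto $\Pi$. It vanishes exactly on $C=[0,\infty)\times\{0\}$, and $\Psi_{1}(x)\ge\frac12\min\{u,0\}^{2}$. Hence $\Psi\ge\frac12\dist(\cdot,C)^{2}$.

If $(\alpha,\tau)$ is the projection of $x$, then $x=(\alpha,\tau)+\lambda(1,\tau)$ with $0\le\lambda\le\norm x$. Since $\partial_{u}\Psi=\alpha\le-\tau^{2}/2$,
\[
y\,\partial_{y}\Psi=y^{2}+y\tau\le2(1+\lambda)^{2}\tau^{2}\le-4(1+\norm x)^{2}\partial_{u}\Psi .
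\]
Write $X=(U,Y)$. On the event $\{\sup_{t}\norm{X(t)}\le r\}$, the process $Z=8(1+r)^{2}U+Y^{2}$ therefore satisfies $\dif Z\ge s^{2}\dif t+2sY\dif W$. On this event the stochastic integral is $o(\int_{0}^{t}s^{2})$, by the law of large numbers for local martingales. So $Z\to\infty$ there, and the event has probability zero for every $r$.
\end{proof}

\section{Conclusion and perspectives}
\label{sec:conclusion}

The two components of the noise in \eqref{eq:SDI} play different roles. Parallel to the feasible set, square integrability is in general necessary. Across it, the relevant quantity is the ratio $s^{2}/\beta$, and the decay required of this ratio depends on the regularity of the objective. Several questions remain open.

\paragraph{Endpoints and dimension}
We have not settled the cases $\gamma=2$ for real-valued objectives and $\gamma=3$ for general ones. The dimension of our examples tends to infinity as $\gamma$ approaches these values, so the critical power of the logarithm may be smaller in a fixed dimension. For Corollary \ref{cor:power}, dimension five suffices.

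\paragraph{Monotone operators and discrete time}
It would be useful to extend Proposition \ref{prop:energy} to general maximally monotone operators and to the forward--backward scheme of \cite[Section 5]{LSSPQ}. For the scheme, our results suggest that the variance of the oracle for $\nabla\Psi$ need not be reduced if the step sizes are chosen suitably.

\appendix

\section{Auxiliary facts and omitted proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:RS}]
Let $\omega(t)=\exp(-\int_{T}^{t}\kappa)$, which decreases to a positive limit. Then
\[
\omega(t)(1+Z(t))+\int_{T}^{t}\omega\Delta+A(t)=1+Z(T)+\int_{T}^{t}\omega\dif\scrM
\]
for a non-decreasing process $A$ with $A(T)=0$. The continuous local martingale on the right is bounded below along each path, so it converges almost surely. The two non-decreasing terms on the left are then bounded and converge. Hence so does $Z$.
\end{proof}

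\begin{proof}[Proof of Lemma \ref{lem:test}]
Partition a compact time interval. On each cell apply (S3) with $w$ equal to the average of $\zeta$ over the cell. By Jensen's inequality, $\Phi(w)$ is at most the average of $\Phi(\zeta)$. Sum over the cells and let the mesh tend to zero. The step functions converge uniformly to $\zeta$, and $K$ has bounded variation, so the inequality passes to the limit.
\end{proof}

\begin{lemma}\label{lem:vectors}
For $n\ge3$ there are $c_{n}\in(0,1]$ and unit vectors $e_{1},e_{2},\ldots\in\R^{n}$ such that $0\le\inner{e_{j},e_{k}}\le1-c_{n}j^{-2/(n-2)}$ whenever $j\ne k$.
\end{lemma}

\begin{proof}
For $l\ge0$, call $2^{-l}(1,i_{1},\dots,i_{n-2})\in[0,1]^{n-1}$, with integers $1\le i_{1},\dots,i_{n-2}\le2^{l}$, a point of level $l$. List all these points as $v_{1},v_{2},\dots$ in order of increasing level. If $v_{j}$ has level $l$, then $j\ge2^{(l-1)(n-2)}$, and its distance from every other point is at least $2^{-l-1}\ge\frac14j^{-1/(n-2)}$. Let $e_{j}$ be the unit vector in the direction of $(1,v_{j})$. The map $v\mapsto(1,v)/\norm{(1,v)}$ is bi-Lipschitz on the cube, and $0\le\inner{e_{j},e_{k}}=1-\frac12\norm{e_{j}-e_{k}}^{2}$. The claim follows.
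\end{proof}

\begin{thebibliography}{99}

\bibitem{ACC} H.~Attouch, A.~Cabot and M.-O.~Czarnecki. Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. \emph{Trans. Amer. Math. Soc.}, 370:755--790, 2018.

\bibitem{AC} H.~Attouch and M.-O.~Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. \emph{J. Differential Equations}, 248:1315--1344, 2010.

\bibitem{BC} J.-B.~Baillon and R.~Cominetti. A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming. \emph{J. Funct. Anal.}, 187:263--273, 2001.

\bibitem{Ben} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem{BP} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.}, 195:553--603, 2022.

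\bibitem{BCCH} R.~I.~Bo\c{t}, E.~Chenchene, E.~R.~Csetnek and D.~A.~Hulett. Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389, 2025.

\bibitem{CW} T.~Chan and D.~Williams. An ``excursion'' approach to an annealing problem. \emph{Math. Proc. Cambridge Philos. Soc.}, 105:169--176, 1989.

\bibitem{GPS} J.~G.~Garrido, P.~P\'erez-Aros and M.~Staudigl. Stochastic differential inclusions driven by maximal monotone operators with empty interiors. arXiv:2602.23145, 2026.

\bibitem{Kat} G.~S.~Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.}, 19:1587--1628, 1991.

\bibitem{Kus} H.~J.~Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.

\bibitem{LWA} Z.~Li, T.~Wang and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. In \emph{International Conference on Learning Representations}, 2022.

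\bibitem{LSSPQ} D.~R.~Luke, J.-C.~Schnebel, M.~Staudigl, J.~Peypouquet and S.~Qu. Asymptotic behaviour of coupled random dynamical systems with multiscale aspects. arXiv:2601.15411, 2026.

\bibitem{MFA} R.~Maulen-Soto, J.~Fadili and H.~Attouch. An SDE perspective on stochastic convex optimization. arXiv:2207.02750, 2022.

\bibitem{MS} P.~Mertikopoulos and M.~Staudigl. On the convergence of gradient-like flows with noisy gradient input. \emph{SIAM J. Optim.}, 28:163--197, 2018.

\bibitem{PR} E.~Pardoux and A.~R\u{a}\c{s}canu. \emph{Stochastic Differential Equations, Backward SDEs, Partial Differential Equations}. Springer, 2014.

\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\end{thebibliography}
\end{document}
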